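# Estimates for Arnoldi's Method with an Arbitrary Matrix and a Complex Gaussian Initial Vector

Claude

*Autonomous unpublished manuscript*

**1.** The subject of this paper is the method of minimal iterations for a matrix that need not be symmetric, that is, Arnoldi's method [2]. Let $A$ be a complex $n\times n$ matrix, $n\ge2$, scaled so that $\|A\|=1$ in the Euclidean operator norm. For an initial vector $f$, let $H_k$ be the span of $f,Af,\dots,A^{k-1}f$. Let $P_k$ be the orthogonal projection on $H_k$, and $B_k$ the restriction of $P_kA$ to $H_k$.

An eigenvalue $\theta$ of $B_k$ is a *Ritz value of step $k$*. If $y$ is its eigenvector, its *residual* is

$$r(\theta)=\|Ay-\theta y\|/\|y\|. \tag{1.1}$$

Given a tolerance $\epsilon$, we call $\theta$ *accepted* if $r(\theta)\le\epsilon$. An accepted value is an exact eigenvalue of a matrix within $\epsilon$ of $A$. We ask how many steps are needed before some values are accepted, and before the accepted values account for the leading eigenvalues.

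We assume exact arithmetic and no restarts, and we take the coordinates of $f$ to be independent standard *complex* Gaussian variables. Nothing is assumed about $A$. The main result is the following.

*With probability at least $1-\delta$, the values accepted during the first $C(\epsilon)\log(n/\delta)$ steps enclose the spectrum: every curve from an eigenvalue of $A$ to infinity passes within $\epsilon$ of one of them.*

The constant depends on $\epsilon$ alone. No gap, eigenvector condition number or bound on the Jordan blocks is involved.

Section 2 collects identities for $B_k$. In Section 3 we differentiate the Ritz values with respect to $\bar f$ and deduce that they cannot crowd together. Section 4 gives a global estimate for the residuals. Section 5 contains the enclosure theorem, and a version with a smaller constant for the convex hull of the spectrum.

Section 6 shows that the order $\log n$ is best possible, that an arbitrary $f$ will not do, and that interior eigenvalues can be missed. The dependence on $\epsilon$ is not settled here. Our constants are exponential in a power of $1/\epsilon$, and doubly exponential in the enclosure theorem, while the lower bound is only of order $\epsilon^{-2}$.

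For symmetric matrices Kaniel [10] distinguished two kinds of estimates. Those of the first kind concern the leading eigenvalues and depend on their separation and on $f$. Those of the second kind are global: they involve only $k$ and $\|A\|$, but do not tell which eigenvalue is approached. Kuczyński and Woźniakowski [11] removed the separation from the first kind by choosing $f$ at random. All of this rests on the minimax principle.

For general matrices, Duintjer Tebbens and Meurant [7] showed that the Ritz values of all steps can be prescribed at will if both $A$ and $f$ may be chosen. The estimates of Saad [13] and of Beattie, Embree and Rossi [4] bound the distance from an eigenvector or invariant subspace to $H_k$, with constants that reflect separation and nonnormality. Jia [9] showed that Ritz vectors may fail to converge even when that distance is small. For random $f$, Chen and Urschel [6] obtained gap-free estimates for the numerical range of $B_k$, which depend on the eigenvector condition number.

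The conditioning of $B_k$ for random $f$ is discussed in [1, Section 3.3], and that of compressions to uniformly random subspaces in [14]. Other guarantees have been obtained by perturbing the matrix [3] or by randomizing the projection [15]. Here both the matrix and the method are left unchanged, and no bound on the conditioning of $B_k$ is needed.

Throughout, $C$ and $c$ denote positive absolute constants, and the scalar product is linear in its first argument. We fix $0<\delta\le\frac12$ and put

$$L=\log(n/\delta),\qquad M=e^{8L}.$$

**2. The Matrices $B_k$.** Let $d$ be the degree of the minimal polynomial of $A$. For almost every $f$ we have $\dim H_k=\min(k,d)$. The method ends at step $d$, where every eigenvalue of $A$ is a Ritz value and all residuals vanish.

Put $q_0=f/\|f\|$. For $k<d$, let $\chi_k$ be the monic polynomial of degree $k$ with $\chi_k(A)q_0\perp H_k$, and define

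$$t_k=\|\chi_k(A)q_0\|,\qquad p_k=\chi_k/t_k,\qquad q_k=p_k(A)q_0 .$$

The vectors $q_k$ are orthonormal. Since $\chi_k$ minimizes $\|\chi(A)q_0\|$ among monic polynomials of degree $k$, we have $1=t_0\ge t_1\ge\cdots>0$.

As in [10], $u(B_k)f=u(A)f$ when $\deg u<k$. Hence $f$ is cyclic for $B_k$, and $\chi_k(B_k)f=P_k\chi_k(A)f=0$. So $\chi_k$ is the characteristic polynomial of $B_k$. Its zeros lie in the closed unit disc, and each has one eigenvector up to a scalar.

PROPOSITION 2.1. *Let $1\le k<d$. There are monic polynomials $\psi_l$ of degree $l$, $0\le l<k$, such that every Ritz value $\theta$ of step $k$ satisfies*

$$r(\theta)^{-2}=\sum_{l=0}^{k-1}\Big(\frac{t_{k-1-l}}{t_k}\Big)^2|\psi_l(\theta)|^2. \tag{2.1}$$

*In particular $r(\theta)\le t_k/t_{k-1}$. Moreover, for every complex $z$,*

$$r(\theta)^2\,|p_k(z)|^2\le|z-\theta|^2\sum_{j<k}|p_j(z)|^2. \tag{2.2}$$

*Proof.* Write $p_k(x)/(x-\theta)=\sum_{j<k}y_jp_j(x)$ and put $y=\sum y_jq_j$. Then $(A-\theta)y=q_k\perp H_k$. So $y$ is the eigenvector of $B_k$, and $r(\theta)^{-2}=\sum|y_j|^2$. The Schwarz inequality at $x=z$ gives (2.2).

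The terms of highest total degree in $(\chi_k(x)-\chi_k(w))/(x-w)$ are $\sum_l w^lx^{k-1-l}$. This polynomial therefore equals $\sum_l\psi_l(w)\chi_{k-1-l}(x)$ with $\psi_l$ monic of degree $l$. Taking $w=\theta$ gives (2.1). ∎

**3. The Dependence on the Initial Vector.** The quantities $\chi_k$, $P_k$ and $\theta$ are unchanged when $f$ is multiplied by a nonzero scalar. Let $\partial_g$ denote their derivative along $q_0+sg$ at $s=0$, with $s$ real. The part of $\partial_g$ that is conjugate linear in $g$ is

$$\bar\partial_g=\tfrac12(\partial_g+i\partial_{ig}).$$

LEMMA 3.1. *Let $1\le k<d$. Then*

$$\bar\partial_g\chi_k=-t_k\sum_{j<k}(q_k,p_j(A)g)\,p_j. \tag{3.1}$$

*The matrix $N$ with entries $(q_k,p_j(A)q_l)$, $0\le j<k$, $1\le l\le k$, satisfies*

$$|\det N|=t_k^{k-1}\Big/\prod_{j<k}t_j^2. \tag{3.2}$$

*For almost every $f$ the zeros of $\chi_k$ are simple.*

*Proof.* Keep $p_j$ fixed, $j<k$, and differentiate the relation $(\chi_k(A)f,p_j(A)f)=0$. We get

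$$((\partial_g\chi_k)(A)q_0,q_j)=-(\chi_k(A)g,q_j)-t_k(q_k,p_j(A)g).$$

The left side is the coefficient of $p_j$ in $\partial_g\chi_k$. On the right, the first term is linear in $g$ and the second is conjugate linear. This proves (3.1).

The entry $(q_k,(p_jp_l)(A)q_0)$ is zero for $j+l<k$ and equals $t_k/(t_jt_l)$ for $j+l=k$. So $N$ becomes triangular when the order of its columns is reversed, and (3.2) follows.

Suppose that a nonzero polynomial $\Phi$ in the $k$ lower coefficients of $\chi_k$ vanishes for all $f$ with $\dim H_{k+1}=k+1$. Take $\Phi$ of least degree. Applying $\bar\partial_{q_l}$, we find that the gradient of $\Phi$ annihilates $\bar\partial_{q_1}\chi_k,\dots,\bar\partial_{q_k}\chi_k$. These are linearly independent by (3.1) and (3.2). So all partial derivatives of $\Phi$ also vanish for these $f$, contrary to the choice of $\Phi$. In particular the discriminant of $\chi_k$, a rational function of the real coordinates of $f$, is not identically zero. ∎

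The next lemma is the only place where probability enters the upper bounds. It uses a familiar device of integral geometry (cf. [17]): a bounded algebraic function of moderate degree has moderate total variation.

LEMMA 3.2. *With probability at least $1-\delta$, the following holds for all $1\le k<d$. The Ritz values $\theta$ of step $k$ are simple, and*

$$|\partial_g\theta|\le M\|g\|,\qquad\|\partial_gP_k\|\le M\|g\|,\qquad|p_k(\lambda)|\le M \tag{3.3}$$

*for all vectors $g$ and all eigenvalues $\lambda$ of $A$.*

*Proof.* Let $s$ be one of the $2n$ real coordinates of $f$, and fix the others. The density of $s$ is at most $\pi^{-1/2}$. Let $X=[f,Af,\dots,A^{k-1}f]$. By Lemma 3.1, for almost every choice of the other coordinates there is a finite set of $s$ outside which $X$ has full rank and the Ritz values are simple, hence analytic in $s$.

The entries of $P_k=X(X^*X)^{-1}X^*$ have real and imaginary parts that are rational in $s$, of degree at most $2n$, and bounded by $1$. Each such part is constant or takes any value at most $2n$ times, so its total variation is at most $4n$. The derivative of an entry thus has expected modulus at most $8n\pi^{-1/2}\le5n$.

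The Ritz values are the zeros of

$$Q(z,s)=\det(X^*(z-A)X),$$

a polynomial of total degree at most $3k$. For fixed real $x$, regard $Q(x+iy,s)=0$ as two real equations in $(y,s)$. A simple zero with $\operatorname{Re}\theta(s)=x$ and $\operatorname{Re}\theta'(s)\ne0$ gives a nondegenerate solution, because the partial derivatives $iQ_z$ and $-\theta'Q_z$ are independent over the reals. By Bézout's theorem there are at most $9k^2$ nondegenerate solutions. Integrating over $-1\le x\le1$ gives

$$\int\sum_\theta|\operatorname{Re}\theta'(s)|\,ds\le18k^2.$$

The same holds for the imaginary parts. So $\sum_\theta|\theta'(s)|$ has expectation at most $21n^2$.

Let $Z$ be the sum of the moduli of all these derivatives, over all coordinates, steps, entries and Ritz values. Its expectation is at most $52n^5$. For each eigenvalue $\lambda$ fix a unit vector $w_\lambda$ with $A^*w_\lambda=\bar\lambda w_\lambda$. Each of the three conditions

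$$Z\le156n^5/\delta,\qquad\|f\|^2\le3n/\delta,\qquad\min_\lambda|(f,w_\lambda)|^2\ge\delta/(3n)$$

fails with probability at most $\delta/3$. Suppose that all three hold.

A derivative at $q_0$ is $\|f\|$ times the same derivative at $f$, and $\|f\|Z\le M$. This gives the first two inequalities in (3.3). Finally, $p_k(\lambda)(q_0,w_\lambda)=(q_k,w_\lambda)$, so that $|p_k(\lambda)|\le3n/\delta\le M$. ∎

Until the end of Section 5 we assume that $f$ satisfies the conclusion of Lemma 3.2. Denote the Ritz values of step $k$ by $\theta_1,\dots,\theta_k$, and put

$$\Delta_k=\prod_{\nu<\mu}|\theta_\nu-\theta_\mu|.$$

THEOREM 3.1. *For such $f$,*

$$t_{j+l}\le Mt_jt_l\qquad(j,l\ge1,\ j+l<d), \tag{3.4}$$

$$\Delta_k\ge M^{-k}\,t_k^{2k-1}\Big/\prod_{j<k}t_j^3\qquad(1\le k<d), \tag{3.5}$$

$$\sum_{\nu=1}^k\log^+\frac{|\chi_j(\theta_\nu)|}{M^2t_j}\le(2j+1)\log^+\frac{2^j}{M^2t_j}\qquad(1\le j<k<d). \tag{3.6}$$

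*Proof.* Differentiate $(I-P_{j+1})p_j(A)f=0$ with $p_j$ fixed. We get $(I-P_{j+1})p_j(A)g=(\partial_gP_{j+1})q_j$, and therefore

$$\|(I-P_{j+1})p_j(A)\|\le M\qquad(j+1<d). \tag{3.7}$$

Since $q_{j+l}\perp H_{j+1}$, it follows that $t_{j+l}/(t_jt_l)=(p_j(A)q_l,q_{j+l})\le M$. This is (3.4).

Consider next the $k\times k$ matrix $V$ with entries

$$\bar\partial_{q_l}\theta_\nu=-\frac{(\bar\partial_{q_l}\chi_k)(\theta_\nu)}{\chi_k'(\theta_\nu)}=\frac{t_k}{\chi_k'(\theta_\nu)}\sum_{j<k}p_j(\theta_\nu)N_{jl}.$$

The conjugate linear functional $g\mapsto\bar\partial_g\theta_\nu$ has norm at most $M$, and the $q_l$ are orthonormal. So every row of $V$ has length at most $M$, and $|\det V|\le M^k$. On the other hand,

$$\prod_\nu|\chi_k'(\theta_\nu)|=\Delta_k^2,\qquad|\det(p_j(\theta_\nu))|=\Delta_k\Big/\prod_{j<k}t_j .$$

Together with (3.2) this gives $|\det V|=t_k^{2k-1}/(\Delta_k\prod_{j<k}t_j^3)$, which proves (3.5).

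Finally, $p_j(B_k)=p_j(A)$ on $H_{k-j}$. Hence, as operators on $H_k$,

$$p_j(B_k)=P_{j+1}p_j(B_k)+(I-P_{j+1})p_j(B_k)(I-P_{k-j})+(I-P_{j+1})p_j(A)P_{k-j}.$$

The first two terms have total rank at most $2j+1$. The third has norm at most $M$, by (3.7). So at most $2j+1$ singular values of $p_j(B_k)/M^2$ exceed $1$. None exceeds $2^j/(M^2t_j)$, because $\|\chi_j(B_k)\|\le2^j$. By Weyl's majorant theorem [5, II.3.6], the sum of $\log^+$ over the moduli of the eigenvalues of a matrix is at most the same sum over its singular values. This proves (3.6). ∎

*Remark.* It is the separation of $\bar\partial_g$ from $\partial_g$ that produces a triangular matrix. For this reason $f$ is taken complex even when $A$ is real.

**4. A Global Estimate.** The inequalities of Theorem 3.1 are most useful when $t_j$ is nearly a geometric progression. We show that this happens over a long range of steps, unless the method has already succeeded. For $1\le m<d$ put

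$$a(m)=\min_{1\le j\le m}(M^2t_j)^{1/j}.$$

This is a finite counterpart of Halmos's capacity of an operator [8]. It does not increase with $m$. If the minimum is attained at $j=k$, then

$$k>m/2,\qquad t_k/t_{k-l}\le a(m)^l\quad(1\le l\le k). \tag{4.1}$$

The first assertion holds because (3.4) gives $M^2t_{2k}<(M^2t_k)^2$. The second follows from $M^2t_k=a(m)^k$ and $M^2t_{k-l}\ge a(m)^{k-l}$.

LEMMA 4.1. *Let $0<\eta\le\epsilon\le\frac12$, and put*

$$D=\lceil\eta^{-2}\rceil,\qquad J=\lceil\eta^{-1}\log(2/\epsilon)\rceil,\qquad K=\lceil24L\rceil D^{2J}. \tag{4.2}$$

*At least one of the following holds.*

(i) *At some step $k\le K$ all residuals are at most $\epsilon$, and every eigenvalue of $A$ lies within $\epsilon$ of a Ritz value.*

(ii) *We have $K<d$, and there is an integer $m\ge24L$ with $D^2m\le K$ such that $a=a(m)$ lies in $(\epsilon,2)$ and, for $Dm\le k\le D^2m$,*

$$|\log t_l-l\log a|\le2\eta k\qquad(0\le l\le k), \tag{4.3}$$

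$$\log\Delta_k\ge\tfrac12k^2\log a-9\eta k^2. \tag{4.4}$$

*Proof.* If $d\le K$, then (i) holds at step $d$. So let $K<d$.

Suppose that $a(K)\le\epsilon$, and let $k$ attain this minimum. By Proposition 2.1 and (4.1), the residuals of step $k$ are at most $\epsilon$. For every eigenvalue $\lambda$ we have $|\chi_k(\lambda)|\le Mt_k\le\epsilon^k$. Hence some zero of $\chi_k$ is within $\epsilon$ of $\lambda$, and (i) holds.

Suppose now that $a(K)>\epsilon$. We have $a(\lceil24L\rceil)\le e^{2/3}<2$. So one of the numbers $m=\lceil24L\rceil D^{2\nu}$, $0\le\nu<J$, satisfies

$$a(D^2m)\ge e^{-\eta}a(m).$$

Put $a=a(m)$ and choose $j\le m$ with $M^2t_j=a^j$. The sequence $M^2t_l$ is submultiplicative by (3.4), and $t_l$ does not increase. Therefore, for $l\le D^2m$,

$$M^{-2}(ae^{-\eta})^l\le t_l\le a^{j\lfloor l/j\rfloor}\le a^l\epsilon^{-m}.$$

For $k\ge Dm$ we have $16L\le m\le\eta^2k$ and $m\log(1/\epsilon)\le\eta k$. This proves (4.3). Substitution in (3.5) gives

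$$\log\Delta_k\ge\tfrac12k(k+1)\log a-8\eta k^2 .$$

Since $|\log a|\le1/\eta\le\eta k$, (4.4) follows. ∎

THEOREM 4.1. *Let $\|A\|=1$ and let $f$ be a standard complex Gaussian vector. With probability at least $1-\delta$, for every $0<\epsilon\le\frac12$ there is a step*

$$k\le\exp\big(C\epsilon^{-2}\log^2(2/\epsilon)\big)\,\log(n/\delta)$$

*at which the geometric mean of the $k$ residuals is at most $\epsilon$.*

*Proof.* Apply Lemma 4.1 with $\eta=c\epsilon^2$. Then $K$ has the stated size, and only case (ii) needs proof. Let $k$ attain the minimum $a(D^2m)$. By (4.1), $Dm\le k\le D^2m$ and $t_k/t_{k-l}\le a^l$. So (2.1) gives

$$a^2r(\theta)^{-2}\ge\Psi(\theta):=\sum_{l<k}a^{-2l}|\psi_l(\theta)|^2.$$

Put $b=\lceil\eta k\rceil$. For $j<k$ there are $n_j=\binom{j+b-1}{b-1}$ tuples $(l_1,\dots,l_b)$ of nonnegative integers with sum $j$. Let $Q_j$ be the average of $\psi_{l_1}\cdots\psi_{l_b}$ over these tuples. It is monic of degree $j$. Expanding $\Psi^b$ and using the Schwarz inequality, we obtain

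$$\Psi(\theta)^b\ge\sum_{j<k}n_ja^{-2j}|Q_j(\theta)|^2 .$$

Hadamard's inequality for the matrix $(n_j^{1/2}a^{-j}Q_j(\theta_\nu))$ now yields

$$\prod_\nu\Psi(\theta_\nu)^b\ge\Delta_k^2\,a^{-k(k-1)}\prod_{j<k}n_j\ge e^{-19\eta k^2}\Big(\frac k{eb}\Big)^{k(b-1)}.$$

Here we used (4.4), $n_j\ge((j+1)/b)^{b-1}$ and $k!\ge(k/e)^k$.

Take the root of order $kb$. Since $1/\eta\le\eta k\le b\le2\eta k$, the geometric mean of the $\Psi(\theta_\nu)$ is at least $1/(C\eta)$. So the geometric mean of the $r(\theta_\nu)^2$ is at most $4C\eta$. This is at most $\epsilon^2$ when $c$ is small. ∎

**5. The Outer Eigenvalues.** We turn to the position of the accepted values. In the next two lemmas we assume case (ii) of Lemma 4.1, and we call the steps $Dm\le k\le D^2m$ *regular*.

Choose $j\le m$ with $M^2t_j=a^j$, and put

$$G(z)=\frac1j\log^+\frac{|\chi_j(z)|}{a^j},\qquad u_k(z)=\frac1k\log|p_k(z)|.$$

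Let $\omega$ be the average, over $0\le\phi<2\pi$, of the normalized counting measures of the zeros of $\chi_j-a^je^{i\phi}$. It is a probability measure. Its support lies in $|z|\le3$, and $G=0$ on the support. By Jensen's formula,

$$\int\log|z-x|\,d\omega(x)=\log a+G(z). \tag{5.1}$$

We write $[u]_{z,\rho}$ for the mean of $u$ over the circle with center $z$ and radius $\rho$. The mean of $\log|\cdot-x|$ over this circle is $\log\max(\rho,|z-x|)$.

The first lemma says that all regular steps have nearly the same potential. Its proof is the classical energy argument for nearly extremal point sets [16]. For the use of potential theory in the symmetric case see [12].

LEMMA 5.1. *For regular $k$, $|z|\le10$ and $\eta\le\rho\le1$,*

$$\big|[u_k]_{z,\rho}-[G]_{z,\rho}\big|\le C\big(\eta\log(20/\eta)\big)^{1/2}. \tag{5.2}$$

*Proof.* Write $E(\mu,\mu')=-\iint\log|x-y|\,d\mu(x)\,d\mu'(y)$. This form is positive semidefinite on compactly supported signed measures of finite energy and total mass zero [16, Lemma I.1.8].

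Let $\sigma$ be obtained by spreading the mass $1/k$ uniformly over the circle of radius $s=(\eta/6)^{m+1}$ about each Ritz value of step $k$. By the subharmonicity of the logarithm, (4.4), and $k\ge Dm$,

$$-E(\sigma,\sigma)\ge k^{-2}(2\log\Delta_k+k\log s)\ge\log a-C\eta .$$

For $|w|\le s$ we have $|\chi_j(\theta_\nu+w)-\chi_j(\theta_\nu)|\le j3^{j-1}s\le\eta a^j$. Hence $G(\theta_\nu+w)\le G(\theta_\nu)+\eta$, and (3.6) gives

$$\int G\,d\sigma\le\eta+\frac{3m}k\log\frac2a\le C\eta .$$

By (5.1) it follows that

$$E(\sigma-\omega,\sigma-\omega)=E(\sigma,\sigma)+\log a+2\int G\,d\sigma\le C\eta .$$

Let $\tau$ be the uniform probability measure on $|x-z|=\rho$ minus that on $|x|=20$. Then $E(\tau,\tau)=\log(20/\rho)$, and the Schwarz inequality for $E$ gives

$$\Big|\int\log\max(\rho,|z-x|)\,d(\sigma-\omega)(x)\Big|=|E(\sigma-\omega,\tau)|\le\big(C\eta\log(20/\rho)\big)^{1/2}.$$

Replacing $\sigma$ by the normalized counting measure of the Ritz values changes the integral by at most $s/\rho\le\eta$. Finally $|k^{-1}\log t_k-\log a|\le2\eta$ by (4.3), and (5.2) follows. ∎

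LEMMA 5.2. *Suppose that $\eta=\rho^{10}$, where $\rho$ is below a sufficiently small absolute constant. There are a compact set $F\subset\{|z|\le4\}$ and a function $W\ge0$ on $|z|\le10$ with the following properties.*

(a) *$W$ is harmonic off $F$, and $W\ge1$ on $|z|=8$.*

(b) *Let $\zeta$ be a point of $F$ or an eigenvalue of $A$. Suppose that $W(z_0)\ge\rho^{5/4}$ for some $z_0$ with $|z_0-\zeta|=\rho$. Then some regular step has a Ritz value $\theta$ with*

$$|\theta-\zeta|\le5\rho,\qquad r(\theta)^2\le98\rho^{3/4}. \tag{5.3}$$

*Proof.* The right side of (5.2) is now at most $\rho^4$. Let $F$ be the set of $z$ for which the closed disc of radius $\rho$ about $z$ has $\omega$-measure at least $4\rho^4$. It is compact and lies in $|z|\le4$.

Cover $|z|\le3$ by $C\rho^{-2}$ squares of diameter at most $\rho$. A square not contained in $F$ has measure less than $4\rho^4$. So the complement $F^c$ has measure at most $C\rho^2$. Define

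$$W(z)=\int_F\log|z-x|\,d\omega(x)+\omega(F^c)\log20-\log a .$$

This function is harmonic off $F$. By (5.1), $W\ge G\ge0$ on $|z|\le10$. On $|z|=8$ we have $G\ge\log(7/2)>1$. This proves (a).

By (5.1) again, $[G]_{z,\rho}\ge W(z)-\omega(F^c)\log(20/\rho)$. Therefore

$$[u_k]_{z,\rho}\ge W(z)-\rho^{3/2}\qquad(|z|\le10,\ k\text{ regular}). \tag{5.4}$$

To prove (b), we first show that *every* regular step has a Ritz value within $5\rho$ of $\zeta$. If $z\in F$, then

$$[G]_{z,2\rho}-[G]_{z,\rho}\ge4\rho^4\log2>2\rho^4 .$$

So the corresponding two means of $u_k$ are different. Hence $u_k$ is not harmonic on the larger closed disc, and $p_k$ has a zero within $2\rho$ of $z$. This settles the case $\operatorname{dist}(\zeta,F)\le3\rho$.

In the other case $\zeta$ is an eigenvalue, and $W$ is harmonic in the disc of radius $3\rho$ about $\zeta$. Harnack's inequality gives $W(\zeta)\ge\frac12\rho^{5/4}$. If $p_k$ had no zero within $\rho$ of $\zeta$, then (5.4) would give

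$$u_k(\zeta)=[u_k]_{\zeta,\rho}\ge\tfrac12\rho^{5/4}-\rho^{3/2}.$$

This is impossible, since $u_k(\zeta)\le8L/k\le\eta$ by (3.3).

It remains to choose the step. Put $k_1=Dm$ and $k_2=D^2m$. By (5.4) there is a point $z$ with $|z-z_0|=\rho$ and $u_{k_2}(z)\ge\frac12\rho^{5/4}$. Put $\kappa_k=\sum_{l<k}|p_l(z)|^2$. Then

$$\log\kappa_{k_2+1}\ge\rho^{5/4}k_2,\qquad\log\kappa_{k_1}\le Ck_1\log(1/\eta)\le C\eta k_2 .$$

The second bound uses $|\chi_l(z)|\le6^l$, (4.3) and $a>\eta$. So some regular $k$ satisfies

$$\frac{|p_k(z)|^2}{\kappa_k}\ge\log\frac{\kappa_{k+1}}{\kappa_k}\ge\tfrac12\rho^{5/4}.$$

At this step take a Ritz value $\theta$ within $5\rho$ of $\zeta$. Then $|z-\theta|\le7\rho$, and (2.2) gives (5.3). ∎

We can now prove the main result.

THEOREM 5.1. *Let $A$ be any complex $n\times n$ matrix with $\|A\|=1$, and let $f$ be a standard complex Gaussian vector. With probability at least $1-\delta$, the following holds for every $0<\epsilon\le\frac12$ and every curve $\gamma$ joining an eigenvalue of $A$ to infinity. At some step*

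$$k\le\exp\exp(C\epsilon^{-2})\,\log(n/\delta) \tag{5.5}$$

*there is a Ritz value $\theta$ with $r(\theta)\le\epsilon$ and $\operatorname{dist}(\theta,\gamma)\le\epsilon$.*

*Proof.* Put $\rho=\exp(-C_0\epsilon^{-2})$, with $C_0$ a large absolute constant, and apply Lemma 4.1 with $\eta=\rho^{10}$. Then $K$ satisfies the bound (5.5). Case (i) gives the conclusion at once, so assume (ii) and take $F$ and $W$ from Lemma 5.2.

Let $\lambda$ be the eigenvalue at which $\gamma$ starts. Follow $\gamma$ backwards from its first point on $|z|=8$. Stop at the first point $w$ whose distance from $F\cup\{\lambda\}$ is $\epsilon/2$, and let $\zeta\in F\cup\{\lambda\}$ attain this distance.

About every point of the traversed arc, $W$ is nonnegative and harmonic in the open disc of radius $\epsilon/2$. By Harnack's inequality, its values at two points of the arc at most $\epsilon/4$ apart differ by a factor at most $3$. Join the ends of the arc by a shortest chain of such points. Its members of even index are more than $\epsilon/4$ apart, so it has at most $C\epsilon^{-2}$ members. Hence, if $C_0$ is large,

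$$W(w)\ge\exp(-C\epsilon^{-2})\ge\rho^{1/4}.$$

Let $z_0$ be the point of the segment from $\zeta$ to $w$ at distance $\rho$ from $\zeta$. Harnack's inequality in the disc about $w$ gives

$$W(z_0)\ge\frac\rho{\epsilon-\rho}\,W(w)\ge\rho^{5/4}.$$

Lemma 5.2 now provides a Ritz value with $|\theta-w|\le\epsilon/2+5\rho\le\epsilon$ and $r(\theta)^2\le98\rho^{3/4}\le\epsilon^2$. ∎

*Remark.* Let $\Lambda$ be the set of eigenvalues of all matrices within $2\epsilon$ of $A$. The closed disc of radius $\epsilon$ about an accepted value lies in $\Lambda$. Suppose that an eigenvalue $\lambda$ can be joined to infinity without meeting any component of $\Lambda$ other than its own. Then Theorem 5.1 places an accepted value in the component of $\lambda$. This applies to defective and clustered eigenvalues as well as simple ones.

If only the leading eigenvalues are wanted, one exponential can be removed.

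THEOREM 5.2. *Let $A$ and $f$ be as in Theorem 5.1. With probability at least $1-\delta$, for every $0<\epsilon\le\frac12$ and every real $\phi$, some step $k\le\exp(\epsilon^{-C})\log(n/\delta)$ has a Ritz value $\theta$ with*

$$r(\theta)\le\epsilon,\qquad\operatorname{Re}(e^{i\phi}\theta)\ge\max_\lambda\operatorname{Re}(e^{i\phi}\lambda)-\epsilon, \tag{5.6}$$

*the maximum being taken over the eigenvalues of $A$.*

*Proof.* Take $\rho=c\epsilon^3$ and $\eta=\rho^{10}$. Then $K$ has the stated size, and again only case (ii) needs proof. Let $\zeta$ maximize $\operatorname{Re}(e^{i\phi}z)$ over the union of $F$ and the spectrum.

The open unit discs about the points $\zeta+se^{-i\phi}$, $s\ge1$, do not meet $F$. Apply Harnack's inequality a bounded number of times along this ray, starting from $|z|=8$. We get $W(\zeta+e^{-i\phi})\ge1/C$. One more application gives

$$W(\zeta+\rho e^{-i\phi})\ge\rho/(2C)\ge\rho^{5/4}.$$

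For small $c$, (5.3) implies (5.6). ∎

In particular, the largest real part among the accepted values is at least the spectral abscissa of $A$ minus $\epsilon$. It is also at most the spectral abscissa of some matrix within $\epsilon$ of $A$.

**6. An Example.** Let $A$ be the cyclic shift of order $n$. If $f$ is a coordinate vector, then $\chi_k(x)=x^k$ and every residual equals $1$ for all $k<n$. So the estimates above cannot hold for every initial vector.

For random $f$, the slow approach of the Ritz values to this spectrum is illustrated in [6]. It can be estimated as follows.

THEOREM 6.1. *Let $A$ be the cyclic shift of order $n\ge2^{16}$, and let $f$ be a standard complex Gaussian vector. With probability at least $1-n^{-1/8}$ the following holds. If a step $k\le n^{1/4}$ has a residual at most $\epsilon\le\frac12$, then*

$$k\ge\frac{\log n}{16\,\epsilon^2}. \tag{6.1}$$

*Proof.* Put $c_l=(A^lq_0,q_0)$. For $0<l<n$ the matrix $A^l$ is unitary with trace zero. Since $q_0$ is uniform on the sphere, $|c_l|^2$ has expectation $1/(n+1)$. Put $\beta=n^{-1/8}\le\frac14$. By Markov's inequality, with probability at least $1-\beta$,

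$$\sum_{1\le l\le n^{1/4}}|c_l|\le\beta .$$

Write $\chi_k(x)=x^k+\sum_{j<k}b_jx^j$. The orthogonality relations are

$$b_l=-c_{k-l}-\sum_{j<k,\ j\ne l}b_jc_{j-l}\qquad(0\le l<k),$$

where $c_{-l}=\bar c_l$. Summing moduli gives $\sum|b_l|\le\beta+2\beta\sum|b_l|$, so that $\sum|b_l|\le2\beta$. Every Ritz value therefore satisfies $|\theta|^k\le2\beta\le n^{-1/16}$.

Since $A$ is unitary and $Ay-\theta y\perp y$, we have $r(\theta)^2=1-|\theta|^2$. If $r(\theta)\le\epsilon\le\frac12$, then $|\theta|\ge e^{-\epsilon^2}$, and (6.1) follows. ∎

*Remark.* Add to the cyclic shift a zero row and column. The same bound on the $c_l$ shows that, with probability tending to $1$, all unit vectors of $H_k$, $k\le n^{1/4}$, have uniformly $o(1)$ components along the null vector. Hence $r(\theta)\ge1-|\theta|-o(1)$ at these steps, and for small $\epsilon$ no value near the eigenvalue $0$ is accepted. So the enclosure in Theorem 5.1 cannot be replaced by the approximation of every eigenvalue.

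---

1. N. AMSEL et al., "Linear systems and eigenvalue problems: open questions from a Simons workshop," arXiv:2602.05394, 2026.

2. W. E. ARNOLDI, "The principle of minimized iterations in the solution of the matrix eigenvalue problem," *Quart. Appl. Math.*, v. 9, 1951, pp. 17–29.

3. J. BANKS, J. GARZA-VARGAS, A. KULKARNI & N. SRIVASTAVA, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," *Found. Comput. Math.*, v. 23, 2023, pp. 1959–2047.

4. C. BEATTIE, M. EMBREE & J. ROSSI, "Convergence of restarted Krylov subspaces to invariant subspaces," *SIAM J. Matrix Anal. Appl.*, v. 25, 2004, pp. 1074–1109.

5. R. BHATIA, *Matrix Analysis*, Springer, New York, 1997.

6. C. CHEN & J. URSCHEL, "Estimating the numerical range with a Krylov subspace," arXiv:2411.19165, 2024.

7. J. DUINTJER TEBBENS & G. MEURANT, "Any Ritz value behavior is possible for Arnoldi and for GMRES," *SIAM J. Matrix Anal. Appl.*, v. 33, 2012, pp. 958–978.

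8. P. R. HALMOS, "Capacity in Banach algebras," *Indiana Univ. Math. J.*, v. 20, 1971, pp. 855–863.

9. Z. JIA, "The convergence of generalized Lanczos methods for large unsymmetric eigenproblems," *SIAM J. Matrix Anal. Appl.*, v. 16, 1995, pp. 843–862.

10. S. KANIEL, "Estimates for some computational techniques in linear algebra," *Math. Comp.*, v. 20, 1966, pp. 369–378.

11. J. KUCZYŃSKI & H. WOŹNIAKOWSKI, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, v. 13, 1992, pp. 1094–1122.

12. A. B. J. KUIJLAARS, "Which eigenvalues are found by the Lanczos method?," *SIAM J. Matrix Anal. Appl.*, v. 22, 2000, pp. 306–321.

13. Y. SAAD, "Variations on Arnoldi's method for computing eigenelements of large unsymmetric matrices," *Linear Algebra Appl.*, v. 34, 1980, pp. 269–295.

14. R. SHAH, "The pseudospectrum of random compressions of matrices," arXiv:2501.01418, 2025.

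15. N. SHAO, "Stabilizing the Rayleigh–Ritz procedure by randomization," arXiv:2604.01037, 2026.

16. E. B. SAFF & V. TOTIK, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

17. Y. YOMDIN & G. COMTE, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
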